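\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\BAO}{\operatorname{BAO}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\coker}{\operatorname{coker}}

\title{A Dichotomy for Binary Affine Optimization with Periodic Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract}: We determine the complexity of binary affine optimization, or soft-decision decoding, on the finite column submatrices of every fixed translation-invariant binary matrix, in every dimension. Suppose that each component of the matrix that extends in at least two directions can be brought to column weight at most two, after replacing bounded pieces that are attached through spaces of dimension at most two. Then the problem is solvable in polynomial time. In every other case it is NP-hard, already on full boxes with weights $0$ and $1$, and also with unit weights if columns may be omitted. Thus, unless $\mathrm P=\mathrm{NP}$, matching and one-dimensional dynamic programming solve every tractable lattice. Under the Exponential Time Hypothesis we also determine the order of the exponent in each hard case. As an application, decoding with erasures is NP-hard for every connected lattice code in dimension at least two that has two independent mobile charges.\par}

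\section{Introduction}

Binary affine optimization (BAO) asks for a solution of $Ax=b$ over $\Ftwo$ that minimizes a real linear function. It contains the decoding of binary linear codes and is NP-hard \cite{BMT}. If $A$ satisfies the \emph{weight-two condition}, meaning that no column has more than two ones, then BAO is a $T$-join problem and can be solved by matching \cite{EJ}. Fang, Shao and Wu \cite{FSW} contrast this with hardness at column weight three, and give fixed-parameter algorithms for matrices that are supplied with row operations bringing them close to weight two.

Hardness of the class of all weight-three matrices says nothing about a particular family. Can a family that cannot be brought to weight two be easy for some other reason? We answer this question for the families that arise from lattices, which include the check matrices of translation-invariant quantum codes.

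A \emph{periodic matrix} of dimension $d$ is a binary matrix $A$ with rows $\Z^d\times[r]$ and columns $E=\Z^d\times[m]$ that is invariant under translations and has finitely many ones in each column. Equivalently, it is an $r\times m$ matrix over $R=\Ftwo[x_1^{\pm1},\dots,x_d^{\pm1}]$. The \emph{box} of side $L$ is the column set $[L]^d\times[m]$.

\begin{problem}[$\BAO(A)$, for a fixed periodic matrix $A$]
Given a finite set $S\subseteq E$, a vector $b$ of finite support and $\Delta\in\mathbb Q^S$, solve
\[
\min\{\Delta^{\mathsf T}x: A_Sx=b,\ x\in\Ftwo^S\}
\]
and find an optimal assignment. Here $A_S$ keeps the columns in $S$ and all rows.
\end{problem}

Earlier hardness results concern two-spin models or individual codes. Barahona \cite{Bar} proved that Ising ground states are NP-hard to find on the two-layer grid and on planar graphs with a field, and Istrail \cite{Ist} extended the first result to nonplanar crystal lattices. Decoding the surface code is NP-hard under qubit-dependent Pauli noise \cite{FM}. Minimum-weight decoding is NP-hard for the color code \cite{WT,GWK}, and for the surface code with $X$, $Y$ and $Z$ errors or with a transversal CNOT \cite{GWK}. For general two-dimensional topological translation-invariant codes there are matching-based decoders \cite{Tan} and an approximation scheme \cite{GWK2}, but these do not solve the exact problem. To our knowledge, no classification covering all periodic matrices was known, even for $d=2$.

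We need some terminology. A \emph{cycle} is a finite set of columns with sum zero, and a \emph{circuit} is a minimal nonempty cycle. Two columns are in the same \emph{component} if they are equal or lie in a common circuit, and $A$ is \emph{connected} if it has one component. The translations preserving a component form a group isomorphic to $\Z^\rho$, which has at most $m$ orbits on it. The component is therefore a connected periodic matrix of dimension $\rho$.

For $X\subseteq E$, let $\spn X$ be the span of the columns in $X$, and put
\[
\Gamma(X)=\spn X\cap\spn{E\setminus X}.
\]
This is the space through which $X$ is attached to the other columns. The \emph{torso} of a partition of $E$ into finite parts is the matrix with one column for each part $X$ and each nonzero vector of $\Gamma(X)$.

\begin{definition}
A local weight-two certificate for $A$ consists of a subgroup $\Lambda\le\Z^d$ of finite index, a $\Lambda$-invariant partition of $E$ into finite parts $X$ with $\dim\Gamma(X)\le2$, and a $\Lambda$-periodic matrix $B$ that satisfies the weight-two condition and has the same cycles as the torso.
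\end{definition}

A certificate is a finite object. With singleton parts it amounts to a periodic change of checks to weight two. Larger parts allow the series, parallel and star--triangle reductions and their analogues for arbitrary bounded pieces. Our main result is that no further source of tractability exists.

\begin{theorem}\label{thm:main}
Let $A$ be a periodic matrix.
\begin{enumerate}[(1)]
\item If every component of dimension at least two has a local weight-two certificate, then $\BAO(A)$ is solvable in polynomial time.
\item Otherwise $\BAO(A)$ is NP-hard. This holds (a) when $S$ is a box and $\Delta\in\{0,1\}^S$, and (b) when $\Delta=\one$ and $S$ is an arbitrary finite set.
\end{enumerate}
There is an algorithm that, given $A$, either outputs the certificates in (1) or correctly reports that $\BAO(A)$ is NP-hard.
\end{theorem}

Case (2a) is minimum-weight decoding with errors and erasures. Our reductions use erased or omitted columns, so they do not imply the unit-weight results of \cite{WT,GWK} on full lattices. They do give tight exponents under the Exponential Time Hypothesis (ETH).

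\begin{theorem}\label{thm:eth}
In case (2), let $\rho$ be the largest dimension of a component without a certificate. On boxes of side $L$, $\BAO(A)$ is solvable in time $2^{O(L^{\rho-1})}$ times a polynomial in the input size. Under ETH it is not solvable in time $2^{o(L^{\rho-1})}$, even with weights in $\{0,1\}$.
\end{theorem}

The hard case can often be recognized by a short calculation. Following Haah \cite{Haah}, the \emph{charge} of $s\in R^r$ is its class in $\coker A=R^r/AR^m$. We call a charge \emph{mobile} if it has only finitely many translates.

\begin{corollary}\label{cor:charges}
A connected periodic matrix of dimension at least two with two linearly independent mobile charges is in case (2). In particular, so is $A=(f\ \ g)$ whenever $f,g\in R=\Ftwo[x^{\pm1},y^{\pm1}]$ are nonzero and coprime, the differences of exponents within $f$ and within $g$ together generate $\Z^2$, and $\dim R/(f,g)\ge2$.
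\end{corollary}

For example, this covers the color code $(1+x+y,\ 1+x^{-1}+y^{-1})$ and the bivariate bicycle family $(x^3+y+y^2,\ y^3+x+x^2)$ of \cite{BB}. In both cases $R/(f,g)$ maps onto $\mathbb F_4$.

The main step is Theorem~\ref{thm:structure}: a connected matrix of dimension at least two with no certificate contains the Ising model with a field. We first show that every connected matrix of such a dimension has wires that carry exactly one bit and can be routed in all directions. Seymour's theorem on circuits through three elements \cite{Sey} then gives either a fan-out for these wires or a certificate. The pigeonhole argument that makes a string mobile is familiar from topological codes \cite{Haah}. The replacement of pieces attached through two dimensions is the 3-sum technique of Gr\"otschel and Truemper \cite{GT}.

\paragraph{Paper organization}
Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:cells} studies torsos, Section~\ref{sec:links} constructs the wires, and Section~\ref{sec:structure} proves the structural theorem. The reductions are in Appendix~\ref{app:hard}, and Corollary~\ref{cor:charges} is proved in Appendix~\ref{app:charges}.

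\paragraph{Basic assumptions}
\begin{itemize}
\item Finite sets are identified with binary vectors, so $AZ$ is the sum of the columns in $Z$. A vector \emph{meets} the rows in its support.
\item Cycles, circuits, components and torsos are defined in the same way for any family $N$ of vectors. We then write $\Gamma_N(X)$, which is the set of sums of $z\cap X$ over all cycles $z$ of $N$. The span of $N$ is the direct sum of the spans of its components. We call $N$ \emph{graphic} if its circuits are those of a graph. See \cite{Ox} for these notions.
\item Distances between rows and columns are $\ell_\infty$-distances between their positions in $\Z^d$. Consecutive points of a lattice path have distance $1$. The \emph{height} of a point, row or column is its first coordinate.
\item In Sections~\ref{sec:cells}--\ref{sec:structure}, $A$ is connected and $d\ge2$. Constants depend only on $A$. We fix $\ell\ge1$, and call a circuit \emph{short} if its diameter is at most $\ell$. We choose $\ell$ so that each column meets only rows within distance $\ell$, the short circuits generate all cycles, and any two columns at distance at most $1$ lie in a short circuit. This is possible because $R$ is Noetherian and $A$ is connected.
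\end{itemize}

\section{Polynomial algorithm under a local certificate}\label{sec:alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and of the upper bound in Theorem~\ref{thm:eth}]
Gaussian elimination finds a solution $x_0$ or shows that there is none. The solutions are the vectors $x_0+z$ with $z\subseteq S$ a cycle. After negating the weights on $x_0$, we must find a cycle of minimum weight in $S$, and this can be done in each component separately.

In a component of dimension $\rho$, process the columns in order of height. For each possible partial sum that vanishes on the finished rows, store a cheapest set of processed columns with that sum. Only rows meeting both a processed and an unprocessed column matter. There are $O(1)$ such rows if $\rho\le1$, and $O(L^{\rho-1})$ if $\rho\ge2$ and $S$ is a box of side $L$.

It remains to treat a component with a certificate. Regard $B$ as the incidence matrix of a graph, with an extra vertex completing the columns of weight one. For each part $X$ meeting $S$ and each $g\in\Gamma(X)$, let $h_X(g)$ be the least weight of a set $Z\subseteq X\cap S$ with $AZ=g$. If there is no such set, use a number larger than $2\sum|\Delta_e|$. Parts have bounded size, so these values are found by enumeration. We must minimize $\sum_Xh_X(g_X)$ subject to $\sum_Xg_X=0$.

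If $\Gamma(X)=\{0,g\}$, give the edge $g$ the weight $h_X(g)-h_X(0)$. If $\dim\Gamma(X)=2$, its nonzero vectors form a triangle $g_{12},g_{13},g_{23}$ on vertices $v_1,v_2,v_3$. Replace it by edges from a new vertex to $v_1,v_2,v_3$, with weights determined by $w_i+w_j=h_X(g_{ij})-h_X(0)$. The even subgraphs of the resulting finite graph correspond to the families $(g_X)$ with sum zero, and the weights agree up to a constant. An even subgraph of minimum weight is found in polynomial time \cite{EJ,FSW}.
\end{proof}

\section{Cells and torsos}\label{sec:cells}

\subsection{Circuits through three ports}

\begin{definition}
A cell of a family $N$ is a finite nonempty set $X\subseteq N$ such that $\dim\Gamma_N(X)\le2$ and every subspace of $\Gamma_N(X)$ equals $\spn Z\cap\Gamma_N(X)$ for some $Z\subseteq X$.
\end{definition}

The last condition is automatic when $\dim\Gamma_N(X)\le1$. In particular, singletons are cells.

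\begin{lemma}\label{lem:torso}
Let $T$ be the torso of a partition of $N$ into cells. Let $X$ be a union of parts, and let $Y\subseteq T$ consist of the columns coming from these parts.
\begin{enumerate}[(a)]
\item $\Gamma_T(Y)=\Gamma_N(X)$. In particular, if $X$ is a single part then $T\setminus Y$ spans $T$.
\item For each $Z\subseteq Y$ there is $\tilde Z\subseteq X$ with $\spn{\tilde Z}\cap\Gamma_N(X)=\spn Z\cap\Gamma_N(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If vectors $v_P\in\spn P$, one for each part $P$, have sum zero, then every $v_P$ lies in $\Gamma_N(P)$. This gives (a). For (b), choose in each part $P\subseteq X$ a set whose span meets $\Gamma_N(P)$ exactly in the span of the columns of $Z$ coming from $P$. By the same observation, the union of these sets is as required.
\end{proof}

A simple binary matroid is \emph{internally 4-connected} if every partition $(Y,Y')$ with $k=\dim(\spn Y\cap\spn{Y'})\le2$ has a side with at most $2^k-1$ elements. We use the following part of Seymour's theorem.

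\begin{theorem}[Seymour \cite{Sey}]\label{thm:sey}
In an internally 4-connected binary matroid that is not graphic, any three elements that do not form a cocircuit lie in a common circuit.
\end{theorem}

\begin{lemma}\label{lem:rooted}
Let $J$ be a finite family of vectors, let $s_1,\dots,s_6$ be independent vectors, and put $K=\{s_i\}\cup\{s_i+s_j:i<j\}$ and $N=J\sqcup K$. Partition $N$ into cells so that the elements of $K$ are singletons and no union of two or more parts in $J$ is a cell. Then the torso $T$ is graphic, or some circuit of $J\cup\{s_1,\dots,s_6\}$ contains at least three of the $s_i$.
\end{lemma}

\begin{proof}
The family $K$ represents the complete graph on $\{0,\dots,6\}$, with $s_i$ as the edge $0i$, and $K\subseteq T$. We claim that
\begin{equation}\label{eq:span}
Y\subseteq T\setminus K\text{ and }\dim\Gamma_T(Y)\le2\quad\Longrightarrow\quad T\setminus Y\text{ spans }T.
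\end{equation}
Let $Y$ be a counterexample. Each part contributes to $T$ nothing, one column, or a triangle. If such a triangle has exactly one column in $Y$, move that column out. If it has exactly two, move the third in. Neither move enlarges $\spn Y$ or $\spn{T\setminus Y}$. So we may assume that $Y$ comes from a union $X$ of parts, and is minimal with this property.

By Lemma~\ref{lem:torso}(a), $X$ has at least two parts, so it is not a cell. By Lemma~\ref{lem:torso}(b), $Y$ is not a cell of $T$. Hence $\Gamma_T(Y)=\{0,g_1,g_2,g_1+g_2\}$, where no subset of $Y$ spans $g_1+g_2$ without spanning $g_1$. Adjoin $g_1,g_2$ to $Y$ as new elements. No circuit contains both, so they lie in different components. This splits $Y$ into sets $Y_1,Y_2$ with independent spans and $\Gamma_T(Y_i)=\{0,g_i\}$, and no triangle is split. Since $T\setminus Y$ does not span $Y$, we have $\dim\spn Y\ge3$. Some $Y_i$ therefore has dimension at least two and is a smaller counterexample. This proves \eqref{eq:span}.

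Let $(Y,Y')$ be any partition of $T$ with $k=\dim\Gamma_T(Y)\le2$. A graph or its complement is connected, so one side, say $Y'$, spans $K$. Applying \eqref{eq:span} to $Y\setminus K$ shows that $Y'$ spans $T$, so $\dim\spn Y=k$. Thus $T$ is internally 4-connected once repeated columns are removed. The set $\{s_1,s_2,s_3\}$ is not a cocircuit, since it meets the circuit $\{s_1,s_4,s_1+s_4\}$ in one element.

Suppose that $T$ is not graphic. Theorem~\ref{thm:sey} gives a circuit $C$ containing $s_1,s_2,s_3$. Put $Z=C\setminus K$ and $V=\spn Z\cap\spn K$. Then $C\cap K$ is a circuit of $K$ modulo $V$. If $V$ were spanned by elements of $K$, this would be a circuit of a contracted complete graph with three edges at one vertex, which is impossible. A subspace is spanned by its vectors of minimal support. So $V$ contains a vector $\sum_{i\in I}s_i$ with $I$ minimal and $|I|\ge3$.

By Lemma~\ref{lem:torso}(b), $V=\spn{\tilde Z}\cap\spn K$ for some $\tilde Z\subseteq J$. A minimal subset of $\tilde Z$ with sum $\sum_{i\in I}s_i$ forms a circuit with $\{s_i:i\in I\}$.
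\end{proof}

\subsection{The periodic torso}

A \emph{cube} $Q$ is a translate of a box. Its interior $Q^\circ$ consists of its columns at distance more than $\ell$ from $E\setminus Q$.

\begin{lemma}\label{lem:small}
There is a constant $D$ with the following properties. Let $N$ consist of columns of $A$ and possibly some further vectors, and let $X\subseteq N\cap E$.
\begin{enumerate}[(a)]
\item If $Q\subseteq N$ is a cube and $\dim\Gamma_N(X)\le2$, then $|Q^\circ\cap X|\le D$ or $|Q^\circ\setminus X|\le D$.
\item Let $X=X_1\sqcup X_2$ be a cell of $N$, where $X_1\ne\varnothing$ has distance more than $2\ell$ from $X_2$. Suppose that $N$ contains all columns within distance $\ell$ of $X_1$ and that $\Gamma_N(X_1)=\Gamma(X_1)$. Then $\Gamma_N(X_2)=0$, $\Gamma_N(X)=\Gamma(X_1)$, and $X_1$ is a cell of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $X$ separates two columns of $Q^\circ$ at distance at most $1$. They lie in a short circuit $C\subseteq Q$, and $A(C\cap X)$ is a nonzero vector of $\Gamma_N(X)$ supported within distance $2\ell$ of them. Three such pairs at mutual distance more than $4\ell$ would give three independent vectors. So the number of separated pairs is bounded. By the edge-isoperimetric inequality \cite{BL}, a set $U$ of at most half the points of a $d$-dimensional cube has $\Omega(|U|^{1-1/d})$ boundary edges in the cube. Since $d\ge2$, (a) follows.

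(b) The short circuits meeting $X_1$ lie in $N$ and avoid $X_2$, so $\Gamma(X_1)\subseteq\Gamma_N(X)$. Hence $\Gamma_N(X)=\Gamma(X_1)\oplus\Gamma_N(X_2)$. The first summand is nonzero because $A$ is connected. As $X_1$ and $X_2$ meet no common row, every subspace $\spn Z\cap\Gamma_N(X)$ with $Z\subseteq X$ splits along this sum. If both summands were nonzero, their diagonal would not be of this form, and $X$ would not be a cell. So $\Gamma_N(X_2)=0$, and the other assertions follow.
\end{proof}

Take $N=E$. By (a), a cell of $A$ has at most $D$ columns. By (b) and the connectedness of $A$, it is connected by steps of length at most $2\ell$. So its diameter is at most $2\ell D$.

Put $\Lambda=(2\ell D+1)\Z^d$, and fix a $\Lambda$-invariant partition $\cP$ of $E$ into cells with as few orbits of parts as possible. No union of two or more parts of $\cP$ is a cell. Otherwise its $\Lambda$-translates would be disjoint and could all be merged. Let $T_\cP$ be the torso of $\cP$.

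\begin{lemma}\label{lem:periodic}
If every finite subfamily of $T_\cP$ is graphic, then $\Lambda$ and $\cP$ extend to a local weight-two certificate.
\end{lemma}

\begin{proof}
A graph with given edges is an equivalence relation on their ends. By compactness, there is a graph $G$ with no isolated vertices whose finite circuits are the circuits of $T_\cP$.

We show that $G$ is 3-connected. Otherwise its edges can be split into sides $Y,Y'$ that share at most two vertices, where each side has a vertex of its own. We may keep the triangle of each part on one side. Then $\dim\Gamma_{T_\cP}(Y)\le1$ and neither side spans $T_\cP$. By Lemmas~\ref{lem:torso}(a) and~\ref{lem:small}(a), one of the two corresponding unions of parts is finite. It is a cell, hence a single part. So the other side spans $T_\cP$, a contradiction.

In a 3-connected graph, the vertex stars are exactly the minimal edge cuts whose deletion leaves a connected matroid. Translations in $\Lambda$ therefore permute the stars and act on $G$. Suppose $0\ne t\in\Lambda$ fixes two vertices, and let $P$ be a path between them. Then $P$ plus its translate by $t$ is a cycle. So the sum of $P$ is a nonzero vector of finite support fixed by $t$, which is impossible.

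Since $\Lambda$ is abelian, a vertex with a nontrivial stabilizer is thus fixed by all of $\Lambda$, and there is at most one such vertex. Delete its row, if it exists, from the incidence matrix of $G$. This does not change the cycles. The remaining rows and the columns form finitely many free orbits, so the result is the required matrix $B$.
\end{proof}

\section{Links and junctions}\label{sec:links}

A vector of $R^r$ is \emph{located at} $p\in\Z^d$ if it is supported within distance $6\ell$ of $p$. Let $\nu$ be the number of vectors located at a given point. Choose $\Lambda_0=n_0\Z^d$ so that it fixes every mobile charge with a located representative.

\begin{lemma}[moving a charge]\label{lem:move}
There is a constant $\delta_0$ such that the following holds. Let $s,s'$ be located at the two ends of a lattice path and have the same mobile charge. Then $s+s'=AZ$ for a set $Z$ within distance $\delta_0$ of the path.
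\end{lemma}

\begin{proof}
Interpolate between $s$ and $s'$ by $\Lambda_0$-translates of $s$ located within distance $n_0$ of the successive points of the path. Consecutive vectors have equal charges and are located at distance at most $2n_0+1$. Up to translation there are finitely many such pairs. Fix a preimage of the sum of each pair, and add these preimages.
\end{proof}

Put $\delta=\delta_0+4\ell$. The next lemma gives a string of columns that transmits exactly one bit, whatever is attached near its ends.

\begin{lemma}[link]\label{lem:link}
There are an integer $H>100\delta$, points $p^\pm$ of heights $\pm H$, and a finite set of columns $z=z^-\sqcup w\sqcup z^+$ with $w\ne\varnothing$, such that:
\begin{enumerate}[(i)]
\item $Az=t^-+t^+$, where $t^\pm$ is located at $p^\pm$, and their common charge $\gamma$ is mobile;
\item the columns of $z^-$ have height below $-H/2$, and those of $z^+$ have height above $H/2$;
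\item with $s^\pm=Az^\pm+t^\pm$, both families $z^\pm\cup\{s^\pm,t^\pm\}$ are circuits;
\item if $y\subseteq z$ and $Ay$ vanishes on all rows with height in $[-H+\delta,H-\delta]$, then $y$ contains all of $w$ or none of it.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(p_i)_{i\in\Z}$ be a lattice path through $p_0=0$ that cyclically takes $\nu$ steps in each of the directions $e_1,e_1+e_2,\dots,e_1+e_d$. Thus $p_i$ has height $i$. Let $U$ be the set of columns within distance $\ell$ of this path.

For a long interval $I$, an \emph{$I$-set} is a finite set $y\subseteq U$ such that $Ay$ vanishes on the rows with height in $I$. Every $I$-set is a disjoint union of minimal nonempty ones, and these are connected through common rows. An \emph{$I$-strand} is a minimal nonempty $I$-set whose sum is nonzero both below and above $I$.

\emph{Strands exist.} The columns at the points $p_i$ lie in one component of $U$. So $U$ has a circuit containing one column far below $I$ and one far above. Partition it into minimal $I$-sets, among which these two columns are singletons. If none of the sets is a strand, then those with a nonzero sum below $I$ add up to a cycle. This cycle is a nonempty proper subset of the circuit, a contradiction.

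Let $\mu(I)$ be the least size of an $I$-strand. Every column of a strand meets a row with height in $I$, so $\mu(I)=O(|I|)$. Put $I_j=[-j\delta,j\delta]$. By telescoping, there is a constant $\kappa$ such that for every large $n$ some $j\in(n,2n]$ satisfies
\[
\mu(I_j)-\mu(I_{j-1})\le\kappa .
\]
Take $n$ large. Put $H=j\delta$ and $p^\pm=p_{\pm H}$, and let $z$ be an $I_j$-strand of size $\mu(I_j)$. Write $Az=t^-+t^+$ for the portions below and above $I_j$. They are nonzero and located at $p^\pm$. Let $w$ consist of the columns of $z$ whose height has absolute value less than $H-\delta-2\ell\kappa$, and let $z^-$ and $z^+$ be the columns below and above these. Then $w\ne\varnothing$ and (ii) holds.

\emph{Proof of (i).} For $i\in I_j$, add to $t^-$ all columns of $z$ of height at most $i$. The result has charge $\gamma$ and is supported at heights in $[i-\ell,i+\ell]$, so it is located at $p_i$. Along a straight run of $\nu$ steps, two of these $\nu+1$ vectors are translates of each other in the direction of the run. So $\gamma$ is fixed by nonzero multiples of $d$ independent directions, and it is mobile.

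\emph{Proof of (iii).} The family $z^+\cup\{s^+,t^+\}$ has sum zero. If it is not a circuit, it has a nonempty subfamily with sum zero that omits $s^+$. As $t^+\ne0$, the columns of this subfamily form a nonempty $I_j$-set properly contained in $z$. This contradicts minimality. The other end is symmetric.

\emph{Proof of (iv).} Both $y$ and $z\setminus y$ are $I_{j-1}$-sets. Partition each into minimal ones. One of these pieces is an $I_{j-1}$-strand. Otherwise the pieces with a nonzero sum below $I_{j-1}$ would have total sum $t^-$, and their union would be a nonempty $I_j$-set properly contained in $z$.

This strand has at least $|z|-\kappa$ columns, so each other piece has at most $\kappa$. No piece is a cycle, by the minimality of $z$, so each piece meets a row with height outside $I_{j-1}$. Being connected through rows, the other pieces avoid $w$. Hence $w$ lies in the strand, which lies in $y$ or in $z\setminus y$.
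\end{proof}

A \emph{link} is a $\Lambda_0$-translate of $z$. It has a \emph{middle} $w$ and two ends, each with a \emph{stub} $z^\pm$, a \emph{port} $s^\pm$ and a \emph{tip} $p^\pm$. We have $Aw=s^-+s^+$, and every port is nonzero and has charge $\gamma$. The \emph{guard} of the link is the set of rows that it meets at the heights in (iv). Distinct links will always be placed far apart compared with their diameter.

Consider a tree made of lattice paths that joins the tips of some ends of distinct links. Its \emph{core} is the set of columns within distance $\delta_0$ of the tree. Its \emph{region} consists of the stubs of these ends and all columns within distance $\delta_0+\ell$ of the tree.

\begin{lemma}\label{lem:region}
Let $P$ be such a region, with ports $s_1,\dots,s_q$.
\begin{enumerate}[(a)]
\item A sum of distinct ports lies in $\spn P$ if and only if $\gamma=0$ or the number of terms is even.
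\item In $P\cup\{s_1+s_2\}$, the vector $s_1+s_2$ and the core lie in one component.
\item Some subset of $P$ forms a circuit with $s_1$ and $s_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_i$ be the stub of $s_i$, and put $t_i=s_i+Az_i$. By Lemma~\ref{lem:move}, the core spans each $t_i+t_j$, and it spans each $t_i$ if $\gamma=0$. A sum of an odd number of ports has charge $\gamma$. This proves (a).

Short circuits show that the core lies in one component of $P$. Suppose a vector $v$ forms a circuit with some columns of $P$ and one further vector spanned by the core. Then $v$ lies in the component of the core in $P\cup\{v\}$, since otherwise the elements of that circuit outside this component would have sum zero.

By Lemma~\ref{lem:link}(iii), the family $\{s_1+s_2,\ t_1+t_2\}\cup z_1\cup z_2$ is a circuit, which gives (b). If $\gamma=0$, the circuits $\{s_i,t_i\}\cup z_i$ similarly put $s_1$ and $s_2$ in one component, which gives (c). If $\gamma\ne0$, take a minimal subset of $P$ with sum $s_1+s_2$. By (a) it spans neither port, so it is as required.
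\end{proof}

A \emph{junction} is a set of columns together with some ports. A \emph{layout} is a finite family of links and junctions in which each port belongs to one junction. It \emph{uses} the columns of the junctions and the middles of the links. We require that
\begin{enumerate}[(L1)]
\item no used column outside a link meets the guard of that link;
\item distinct junctions, including their ports, meet no common row, and no junction contains a column of a middle.
\end{enumerate}
By (L1) and Lemma~\ref{lem:link}(iv), a cycle of used columns contains all or none of each middle. So it assigns a bit to each link. By (L2), it remains to satisfy one equation for each junction:
\begin{equation}\label{eq:junction}
\text{sum of its chosen columns}=\text{sum of its ports whose links have bit }1.
\end{equation}
This reasoning is local. It applies to any cycle of $A$ at each link and junction near which the cycle contains only used columns.

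\section{Certificates or spins}\label{sec:structure}

\begin{definition}
The matrix $A$ carries spins if there are constants $n,c$ such that, for every $L$, one can construct in time polynomial in $L$ a set $S$ of columns in a box of side $O(L)$ with the following labeling. Each $e\in S$ is labeled by a linear form $\phi_e$ in the variables $\sigma_u$, $u\in[L]^d$. The form is $0$, $\sigma_u$, or $\sigma_u+\sigma_v$ for an edge $uv$ of the grid $[L]^d$. Moreover:
\begin{enumerate}[(S1)]
\item each of these nonzero forms labels between $1$ and $c$ columns, and a column whose label involves $\sigma_u$ lies within distance $c$ of $nu$;
\item for every $\sigma$, the set $\{e\in S:\phi_e(\sigma)=1\}$ is a cycle;
\item for every cycle $z$ of $A$ there is $\sigma$ such that $z_e=\phi_e(\sigma)$ for all $e\in S$ at distance more than $c$ from $z\setminus S$.
\end{enumerate}
\end{definition}

Thus $A_S$ is the Ising model with a field, and other columns can disturb it only locally.

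\begin{theorem}\label{thm:structure}
Let $A$ be connected and $d\ge2$. If some finite subfamily of $T_\cP$ is not graphic, then $A$ carries spins. Consequently, $A$ has a local weight-two certificate or carries spins.
\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:periodic}.

\emph{Step 1: a fan-out.} Take six links that are translates of $z$ in direction $e_2$, and let $s_1,\dots,s_6$ be their upper ports. These have disjoint supports and are independent. For $i=1,2,3$, join the tips of $s_{2i-1}$ and $s_{2i}$ by a path with more than $D$ points, all of height at least $H$. Let $P_i$ be its region. Place the three pairs so far apart that their regions and ports meet no common row.

Let $Q$ be a large cube whose lowest height is $H-\delta_0-2\ell$ and whose interior contains the three cores. No column of $Q$ meets a guard. Let $J$ be the union of $Q$ and the six upper stubs, and define $K$ and $N$ as in Lemma~\ref{lem:rooted}.

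We claim that every cell $X\subseteq J$ of $N$ satisfies
\begin{equation}\label{eq:few}
|X\cap Q^\circ|\le D.
\end{equation}
Otherwise $|Q^\circ\setminus X|\le D$ by Lemma~\ref{lem:small}(a), so $X$ meets each core. By Lemma~\ref{lem:region}(b), there is a circuit $C_i\subseteq P_i\cup\{s_{2i-1}+s_{2i}\}$ that contains both $s_{2i-1}+s_{2i}\in K$ and a column of $X$. The three vectors $A(C_i\cap X)$ are nonzero, lie in $\Gamma_N(X)$, and have disjoint supports. This contradicts $\dim\Gamma_N(X)\le2$.

For each sum of the $s_i$ that lies in $\im A$, fix a preimage independently of $Q$. Let $W$ be the union of these preimages. The \emph{depth} of a column is its distance from $(E\setminus Q)\cup W$. If all columns of a set $X$ have depth more than $\ell$, then
\begin{equation}\label{eq:deep}
\Gamma_N(X)=\Gamma(X).
\end{equation}
Indeed, the short circuits meeting $X$ lie in $Q$. Conversely, a cycle of $N$ becomes a cycle of $A$, unchanged on $X$, when its elements in $K$ are replaced by the fixed preimage of their sum.

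So the parts of $\cP$ lying at depth more than $\ell$ are cells of $N$. Complete them with singletons to a partition of $N$. Merge parts inside $J$ as long as some union of two or more is a cell, and let $T$ be the resulting torso.

Let $e$ be a column of depth more than $4\ell(D+1)$, and let $X$ be its part in this partition. Let $X_1$ consist of the columns reachable from $e$ inside $X$ by steps of length at most $2\ell$. By \eqref{eq:few}, $X_1$ lies within distance $2\ell D$ of $e$. The parts of $\cP$ meeting $X_1$ therefore lie at depth more than $\ell$. They are connected by such steps, so $X_1$ is their union. By \eqref{eq:deep} and Lemma~\ref{lem:small}(b), $X_1$ is a cell of $A$ with $\Gamma_N(X)=\Gamma(X_1)$. Hence $X_1$ is a single part of $\cP$.

Thus $T$ contains the vectors of $T_\cP$ that come from sufficiently deep parts. For large $Q$ these include a translate of a finite subfamily that is not graphic. Fix such a $Q$. Lemma~\ref{lem:rooted} gives a circuit consisting of a set $Z\subseteq J$ and $q\ge3$ of the ports. We call the junction formed by $Z$ and these ports, together with their $q$ links, a \emph{fan-out}. Equation \eqref{eq:junction} forces its $q$ bits to be equal and allows both values. A fan-out has bounded size. Its $q$ free tips all have height $-H$, are far apart, and can be reached from below.

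\emph{Step 2: spins and couplers.} By Lemma~\ref{lem:region}(c), two tips can be joined along any route by a junction that forces their bits to be equal. Call it a \emph{wire}. Join an even number of fan-outs in a chain by wires, so that at least $4d$ ends remain free. The number of free ends is even. Close surplus ends in consecutive pairs by further wires. The result is a \emph{spin}, which has $4d$ free ends and one bit shared by all its links. Take a spin with bit $\sigma_u$ for each $u\in[L]^d$, and assign two consecutive ends to each of the $2d$ grid directions. At the boundary of the grid, close the unused pairs by wires.

For each grid edge $uv$, join the two ends of $u$ to the two ends of $v$ by two parallel regions.

If $\gamma\ne0$, put one more link between the two regions and attach one of its ends to each. As the columns of each junction take a basis of its region. By Lemma~\ref{lem:region}(a), the equations \eqref{eq:junction} are solvable exactly when the new link has bit $\sigma_u+\sigma_v$.

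If $\gamma=0$, take in each region a set $Z_0$ forming a circuit with its ports $s,s'$, and extend it to a basis of the region. By Lemma~\ref{lem:region}(a), $s=AZ_1$ and $s'=AZ_2$ for subsets $Z_1,Z_2$ of this basis, so both bits are free. We have $Z_1+Z_2=Z_0$ and $Z_1\not\subseteq Z_0$. Hence some column lies in $Z_1\cap Z_2$, and it takes the value $\sigma_u+\sigma_v$.

\emph{Step 3: placement.} Apart from its boundary, this network is periodic, and for $d=2$ it is planar. Fix a periodic polygonal drawing without crossings and magnify it by a large constant $n$ divisible by $n_0$. Put $\Lambda_0$-translates of the fan-out and of the link at the appropriate nodes. Let the trees follow the drawing, leaving each tip parallel to $e_1$ and away from its link. Near a tip, the columns around the tree miss the guard because $\delta>\delta_0+2\ell$. The two stubs of a link are far apart by Lemma~\ref{lem:link}(ii). All other separations needed for (L1) and (L2) hold when $n$ is large.

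Let $S$ be the set of used columns. The columns of each junction are independent, so the value of each is a linear function of the bits at its ports. This defines the labels and proves (S2). The middles of the links and the columns found in Step 2 show that every required form occurs. Spins and couplers have bounded size, so (S1) holds. For (S3), read $\sigma_u$ from one fixed middle column of the spin $u$. If $e$ is sufficiently far from $z\setminus S$, then \eqref{eq:junction} holds throughout the spin containing $e$, or throughout the coupler containing $e$ and its two spins. It follows that $z_e=\phi_e(\sigma)$.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorems~\ref{thm:main} and~\ref{thm:eth}]
By Theorem~\ref{thm:structure}, a component of dimension $\rho\ge2$ without a certificate carries spins. Cycles split over components, and a box of the component lies in a box of $A$ of proportional side. So Lemmas~\ref{lem:erasure} and~\ref{lem:unit} give all the lower bounds.

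For the algorithm in Theorem~\ref{thm:main}, compute generators of $\ker A$ by Gr\"obner bases and split them into circuits. Their overlaps determine the components and their stabilizers. For each component of dimension at least two, up to translation, compute $\ell$, $D$ and $\cP$ by finite searches. Each $\Gamma(X)$ is obtained from the short circuits meeting $X$. Then search in parallel for a matrix $B$ completing the certificate, comparing kernels by Gr\"obner bases, and for a finite subfamily of $T_\cP$ that is not graphic. One search ends by Lemma~\ref{lem:periodic}. If the second one does, the component carries spins and $\BAO(A)$ is NP-hard.
\end{proof}

\section{Conclusion and outlook}

Unless $\mathrm P=\mathrm{NP}$, the weight-two condition is necessary as well as sufficient for tractability on lattices, once bounded pieces and components of dimension at most one are accounted for. Two cases remain open. The first is unit weights on full boxes, where neither erasures nor omitted columns are available to shape the wires. The second is periodic boundary conditions. Weighted hardness transfers to tori, since a box embeds in a larger torus and the other columns can be given large weights. The algorithm need not transfer, because a torus can have many cycles that wrap around it.

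\appendix

\section{Hardness for matrices that carry spins}\label{app:hard}

We use the following known fact. For fixed $d\ge2$, a 3-CNF formula with $k$ clauses can be converted in polynomial time into an equisatisfiable formula, with at most three literals per clause, whose incidence graph is given as a minor of the grid $[L]^d$ with $L=O(k^{1/(d-1)})$. For $d=2$ this follows from Lichtenstein's crossover construction \cite{Lic}, and for $d\ge3$ from the cube wiring theorem \cite{dB}. Under ETH, 3-SAT cannot be solved in time $2^{o(k)}$ \cite{IPZ}.

\begin{lemma}\label{lem:erasure}
If $A$ carries spins, then $\BAO(A)$ is NP-hard on boxes with weights in $\{0,1\}$. Under ETH these instances cannot be solved in time $2^{o(L^{d-1})}$.
\end{lemma}

\begin{proof}
Consider a system of equations $\sigma_u=\beta$ and $\sigma_u+\sigma_v=\beta$ on distinct vertices and edges of the grid. For each equation designate one column of $S$ labeled by its left side. Let $y$ be the set of designated columns with $\beta=1$, and put $b=Ay$. In a box containing $S$, give weight $0$ to the undesignated columns of $S$ and weight $1$ to all other columns.

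By (S2), an assignment violating $M$ equations gives a solution of weight $M$. Conversely, let $y+z$ be a solution of weight at most $M$, and take $\sigma$ from (S3). If $\sigma$ violates an equation, then the designated column belongs to $y+z$ or lies within distance $c$ of $z\setminus S$. By (S1), the violated equations are covered by $M$ balls of some constant radius $r_0$ in the grid.

Now take an embedded formula, and pad its clauses to three literals with the constant $0$. Write $\mathrm{NAE}$ for ``not all equal''. A clause $\xi_1\vee\xi_2\vee\xi_3$ holds if and only if some value of a new variable $\eta$ satisfies $\mathrm{NAE}(\xi_1,\xi_2,\eta)$ and $\mathrm{NAE}(\neg\eta,\xi_3,0)$. This replacement is local in the drawing. Let $M$ be the number of resulting constraints.

Magnify the drawing by a constant. Represent each constraint by a grid cycle, called its \emph{ring}, divided into three arcs by three marked vertices. On each arc impose $\sigma_u+\sigma_v=1$ on one edge and $\sigma_u+\sigma_v=0$ on the others. Represent each variable by a tree that meets the rings only in the marked vertices of its occurrences. Choose the equations on the tree so that these vertices equal the corresponding literals of the value at its root. Each occurrence of $0$ gets a path of its own, with $\sigma_u=0$ at the root.

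Call the last $4r_0$ edges of a tree before a marked vertex its \emph{lead}. With a large enough magnification, any ball of radius $r_0$ that meets a ring has three properties. It meets no other ring. It meets the trees only in the leads of that ring. It misses one arc of that ring together with the leads at both ends of the arc.

If the formula is satisfiable, exactly one arc of each ring has equal end values, so some assignment violates exactly $M$ equations. Conversely, suppose that $M$ balls cover the violated equations. Each ring contains a violated equation, so each ring has exactly one ball and there are no other balls. The trees therefore define values for the variables. In each ring an arc and its two leads have no violation, so two of the three literals differ. Hence the optimum is at most $M$ if and only if the formula is satisfiable. All magnifications are constant, which gives the ETH bound.
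\end{proof}

\begin{lemma}\label{lem:unit}
If $A$ carries spins, then $\BAO(A)$ is NP-hard with $\Delta=\one$.
\end{lemma}

\begin{proof}
We reduce from maximum independent set in a planar graph $G$ with $h$ vertices \cite{GJS}. Represent its vertices by disjoint connected sets in a square grid of polynomial size, so that two sets are adjacent exactly when the vertices are. Enlarge each grid point to a $k\times k$ block, and regard the result as one layer of $[L]^d$.

Removing from $S$ all columns with a given label forces that form to vanish. In this way force $\sigma$ to take a common value $\xi_v$ on the set of each vertex $v$, and to vanish outside these sets. By (S1), at least $k^2$ of the remaining columns carry $\xi_v$. For each edge $uv$, the number $a_{uv}$ of columns carrying $\xi_u+\xi_v$ satisfies $k\le a_{uv}\le kh^{O(1)}$. All other remaining columns carry $0$.

Put $b=Ay$, so that we minimize the size of $y+z$ over cycles $z$. If $a$ columns carry a form $\phi$ and $j$ of them lie in $y$, they contribute $j+(a-2j)\phi$. Put all edge columns in $y$. Take $k>2h$ to be a sufficiently large polynomial in $h$. We can then choose the vertex columns of $y$ so that the class of $\xi_v$ has coefficient $\sum_ua_{uv}-2h-\varepsilon_v$, where $\varepsilon_v\in\{0,1\}$ is forced by parity. Over the integers, the form $\xi_u+\xi_v$ has the value $\xi_u+\xi_v-2\xi_u\xi_v$. So the objective is a constant plus
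\[
-\sum_v(2h+\varepsilon_v)\xi_v+2\sum_{uv\in E(G)}a_{uv}\xi_u\xi_v .
\]
Its minimizers are maximum independent sets of $G$.
\end{proof}

\section{Proof of Corollary~\ref{cor:charges}}\label{app:charges}

Suppose $A$ has a certificate with subgroup $\Lambda$ and matrix $B$, and delete the zero rows of $B$. Since $A$ is connected, so is the graph of $B$, where an extra vertex completes any columns of weight one. Hence $\dim\coker B\le1$.

In each part $X$, choose periodically a basis of $\spn X$ modulo $\Gamma(X)$. The chosen vectors are independent modulo the span of the torso, by the observation in the proof of Lemma~\ref{lem:torso}. So there is an isomorphism $\theta:\im A\to\im B'$ of $\Ftwo[\Lambda]$-modules, where $B'$ is the direct sum of $B$ and an identity matrix.

Shrink $\Lambda$ so that it fixes the two given charges, and let $t_1,t_2$ belong to a basis of $\Lambda$. Let $V\subseteq R^r$ consist of the vectors whose charge lies in the span of the two charges. For $s\in V$, both $(1+t_i)s$ lie in $\im A$, and
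\[
(1+t_2)\,\theta((1+t_1)s)=(1+t_1)\,\theta((1+t_2)s).
\]
The elements $1+t_1$ and $1+t_2$ are coprime in the factorial ring $\Ftwo[\Lambda]$. So $\theta((1+t_1)s)=(1+t_1)s^*$ for a unique vector $s^*$ of finite support. The map $s\mapsto s^*$ is linear and injective and extends $\theta$. It embeds the two-dimensional space $V/\im A$ in $\coker B'\cong\coker B$, a contradiction.

For $A=(f\ \ g)$, the cycles are the multiples of $(g,f)$. If a nonzero multiple $(pg,pf)$ has its support inside that of $(g,f)$, then comparing Newton polygons gives $p=1$. So $(g,f)$ is a circuit. Its translates cover all columns and, by the assumption on the exponents, link them into one component. Finally, $\coker A=R/(f,g)$ is finite because $f$ and $g$ are coprime, so every charge is mobile. \qed

\end{document}
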